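# A short convergence proof for increment-penalized Economic MPC under an explicit terminal correction assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alamir and Pannocchia proposed an Economic Model Predictive Control scheme with a penalty on state increments, a large terminal weight and no terminal constraint. Their main theorem states that the closed loop becomes steady and optimal up to any prescribed accuracy. This note gives a short proof of that conclusion, uniformly over initial states of bounded steering cost, and of the accompanying sampling-period bound for locally Lipschitz data. One hypothesis has to be restated. Their terminal correction assumption is vacuous as printed, and it is used here with two properties that their text attributes to it: the next state stays in the reachability set, and the correction is small. Two examples show that the theorem is false if either property is omitted, and hence false under the printed assumptions alone.

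## 1 Introduction

In Economic Model Predictive Control (EMPC), the stage cost measures operating performance and need not be smallest at a steady state. Convergence to the best steady state is therefore not automatic. It is classically obtained from a duality or dissipativity property, combined with a terminal constraint [4] or a long horizon [7].

Another line of work puts a heavy weight on the end of the horizon. In [5], the last stage cost is heavily weighted and the terminal pair is constrained to be steady. The regulation schemes of [8, 1, 10] have no terminal constraint, but they require a local Lyapunov-type decrease condition.

Alamir and Pannocchia [3] use neither device. They add a multiple $\alpha$ of the state increment to the stage cost and give the last stage a weight $\gamma$. Their main result asserts practical convergence to optimal steady operation when both weights are large. Its proof goes through two lemmas and three corollaries. It then follows the running part of the optimal cost into a terminal region and estimates the excursions from that region.

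The proof given here uses one elementary lemma and one inequality for the full optimal cost,
$$J^\star(x^+)\le\max\{J^\star(x)-\delta,\ \epsilon\}.$$
This inequality gives boundedness, entry into the terminal region and invariance of that region together. For the convergence statement, no Lipschitz constant of the dynamics or the stage cost is needed, and $\alpha$ does not depend on the accuracy.

Assumption 5 below is formally stronger than the formula printed in [3]. Some strengthening is unavoidable, because the printed statement has counterexamples. Both added properties are taken from the way [3] explains and uses that assumption.

The ingredients have precedents. Shifting the optimal sequence is standard [9]. Lemma 1 condenses Lemma 1 and Corollary 1 of [3], and the case distinction on the first stage cost and the Lipschitz estimate for the sampling period also come from that paper. A corrected shifted sequence is used as a candidate by Alamir [2], for a different terminal penalty and under Lipschitz, contraction and linear cost-bound hypotheses with a nonnegative stage cost. No result of these papers is invoked in the proofs.

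Sections 2 and 3 give the setting and the assumptions. Section 4 contains the proof, and Section 5 the two counterexamples.

## 2 Problem statement and notation

The system is $x^+=f(x,u)$, with $x\in\mathbb R^n$ and $u$ in a compact set $\mathbb U\subset\mathbb R^m$. Let $\tau>0$ be the sampling period, with $\tau=1$ if the model is not a sampled one. For $z=(x,u)\in\mathbb R^n\times\mathbb U$ and an economic cost $\ell$, put
$$\Delta(z):=\frac1\tau\|f(z)-x\|,\qquad c(z):=\ell(z)+\alpha\Delta(z).$$
A pair is steady if $\Delta(z)=0$. The minimum $\ell_s$ of $\ell$ over the steady pairs is assumed to be attained, and $\mathcal Z_s$ is the set of steady pairs that attain it. The distance from a point to a set is written $d(\cdot,\cdot)$.

Fix a horizon $N\ge1$. A sequence $\mathbf u=(u_0,\dots,u_N)\in\mathbb U^{N+1}$ generates the states $x_0^{\mathbf u}=x$ and $x_{j+1}^{\mathbf u}=f(x_j^{\mathbf u},u_j)$. Its warm start is $\mathbf u^+:=(u_1,\dots,u_N,u_N)$. The cost of [3] is
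$$J(\mathbf u,x):=V(\mathbf u,x)+\gamma\Psi_N(\mathbf u,x),$$
where
$$V(\mathbf u,x):=\sum_{j=0}^{N-1}c(x_j^{\mathbf u},u_j),\qquad \Psi_N(\mathbf u,x):=c(x_N^{\mathbf u},u_N).$$
Let $J^\star(x)$ be the minimum of $J(\cdot,x)$ over $\mathbb U^{N+1}$. At each state, the controller applies the first entry of any minimizer. The resulting closed-loop pairs are written $z(k)=(x(k),u(k))$.

**Definition 1.** A closed-loop trajectory is *asymptotically $\epsilon$-quasi steady optimal* if $|\ell(z(k))-\ell_s|\le\epsilon$ and $\Delta(z(k))\le\epsilon$ for all sufficiently large $k$.

## 3 Working assumptions

The first four assumptions are those of [3].

**Assumption 1 (Regularity).** The maps $f$ and $\ell$ are continuous, and $\ell_s=0$. For every $r>0$, the set $B_r:=\{x:\ell(x,u)\le r\text{ for some }u\in\mathbb U\}$ is compact.

In particular, $J(\cdot,x)$ always has a minimizer.

**Assumption 2 (Reachability).** For each $x$ in a set $\mathbb X_0\subset\mathbb R^n$, there is a sequence $\mathbf u^\#(x)\in\mathbb U^{N+1}$ whose terminal pair lies in $\mathcal Z_s$.

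Write $V^\#(x):=V(\mathbf u^\#(x),x)$. Since $\mathbf u^\#(x)$ has no terminal cost,
$$J^\star(x)\le V^\#(x)\qquad\text{for all }x\in\mathbb X_0\text{ and all }\gamma. \tag{1}$$
By continuity of $V$, the function $V^\#$ is bounded on bounded subsets of $\mathbb X_0$. The proof in [3] takes $\bar V:=\sup_{\mathbb X_0}V^\#$ to be finite. Here we treat the initial states with $V^\#\le M$, for an arbitrary $M>0$. Any $M\ge\bar V$ then covers all of $\mathbb X_0$.

**Assumption 3 (Cost of leaving steady operation).** There is a Lipschitz function $\psi$ of class $\mathcal K$ such that $\ell+\psi(\Delta)\ge0$ on $\mathbb R^n\times\mathbb U$.

Thus $-\ell\le L\Delta$, where $L$ is a Lipschitz constant of $\psi$. Until the end of Section 4, fix any
$$\alpha\ge 2L+1.$$
The last two assumptions refer to this value of $\alpha$. Neither involves $\gamma$.

**Assumption 4 (Cheap steering near $\mathcal Z_s$).** There is a continuous function $K_s$ with $K_s(0)=0$ such that $V^\#(x)\le K_s(r)$ whenever $z=(x,u)\in\mathbb X_0\times\mathbb U$ and $d(z,\mathcal Z_s)\le r$.

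**Assumption 5 (Terminal correction).** For all $M,\delta>0$ there is $\eta>0$ with the following property. If $x\in\mathbb X_0$ and $\mathbf u\in\mathbb U^{N+1}$ satisfy $V(\mathbf u,x)\le M$ and $\Psi_N(\mathbf u,x)\le\eta$, then:

- **(a)** $f(x,u_0)\in\mathbb X_0$;
- **(b)** some $\mathbf u^\dagger\in\mathbb U^{N+1}$ satisfies $\Psi_N(\mathbf u^\dagger,x)=0$ and $V(\mathbf u^\dagger,x)\le V(\mathbf u,x)+\delta$.

**Remark 1.** The formula printed in [3] asks only that, for $x\in\mathbb X_0$ and small $\Psi_N(\mathbf u,x)$, some $\mathbf u^\dagger$ satisfy $\Psi_N(\mathbf u^\dagger,x)=0$. This is automatic, since $\mathbf u^\#(x)$ qualifies. Assumption 5 records, with a uniform threshold $\eta$, what the surrounding text takes the formula to mean.

1. Property (a) is the inference drawn from it in the proof of Corollary 3 of [3].
2. The remark following it in [3] describes $\mathbf u^\dagger$ as a slight modification of $\mathbf u$, in the sense of the implicit function theorem. Property (b) asks only for the resulting closeness of costs. Indeed, $V(\mathbf u,x)\le M$ forces $x\in B_M$ by Lemma 1(i) below, and $V$ is uniformly continuous on $\mathbb U^{N+1}\times B_M$.

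**Remark 2.** Assumption 5 is compatible with input saturation. Take $x^+=x/2+u$, $\mathbb U=[-1,1]$, $\ell=x^2$, $N=2$ and $\mathbb X_0=[-2,2]$. The set $\mathbb X_0$ is invariant, which gives (a). The inputs $(u_0,u_1)=(1,1)$ and $(-1,-1)$ give $x_2^{\mathbf u}\ge1$ and $x_2^{\mathbf u}\le-1$ respectively. A terminal error $e$ is therefore removed by moving $(u_0,u_1)$ a fraction at most $|e|$ of the way towards one of them. Setting $u_2=0$ then gives (b).

## 4 Closed-loop analysis

The only preliminary fact needed is that $c$ behaves like a tracking cost for $\mathcal Z_s$.

**Lemma 1.** *Under Assumptions 1 and 3:*

*(i) $c\ge|\ell|+\Delta$ on $\mathbb R^n\times\mathbb U$.*

*(ii) Let $h$ be continuous on $\mathbb R^n\times\mathbb U$ and zero on $\mathcal Z_s$. For every $\theta>0$ there is $r>0$ such that $c(z)\le r$ implies $h(z)<\theta$.*

*Proof.* From $-\ell\le L\Delta$ we get $|\ell|\le\ell+2L\Delta$, which gives (i). The sets $\{c\le r,\ h\ge\theta\}\subset B_r\times\mathbb U$ are compact and shrink as $r\downarrow0$. By (i), a point common to all of them would lie in $\mathcal Z_s$, where $h=0$. Their intersection is thus empty, so one of them is empty. $\square$

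The size of the terminal region is measured by the function
$$\rho(\delta):=\delta+\sup\{V^\#(x):(x,u)\in\mathbb X_0\times\mathbb U,\ c(x,u)\le2\delta\},$$
with $\sup\emptyset:=0$. It is finite, increasing and independent of $\gamma$. Assumption 4 and Lemma 1(ii), applied to $h(z)=K_s(d(z,\mathcal Z_s))$, show that $\rho(\delta)\to0$ as $\delta\downarrow0$.

**Proposition 1 (Main result).** *Let $\alpha\ge2L+1$ and $M>0$, and let Assumptions 1–5 hold. Consider all closed-loop trajectories with $x(0)\in\mathbb X_0$ and $V^\#(x(0))\le M$.*

*(i) For every $\epsilon>0$ there are $\bar\gamma$ and $\bar k$ such that, for every $\gamma\ge\bar\gamma$, these trajectories satisfy*
$$|\ell(z(k))|+\Delta(z(k))\le\epsilon\qquad\text{for all }k\ge\bar k.$$
*In particular, they are asymptotically $\epsilon$-quasi steady optimal.*

*(ii) Suppose that $f$ and $\ell$ are locally Lipschitz, as in the proof in [3]. There are $\gamma_0,\lambda>0$ such that, for every $\gamma\ge\gamma_0$, these trajectories are asymptotically $\epsilon$-quasi steady optimal with*
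$$\epsilon=\rho\Big(\frac M\gamma+\lambda M\tau\Big),$$
*provided that $\epsilon\le M$ or $M\ge\bar V$. With the other quantities fixed, this level decreases as $\tau$ decreases. This part does not need Assumption 5(b).*

*Proof.* Let $\gamma\ge1$ and $S:=\{x\in\mathbb X_0:J^\star(x)\le M\}$. By (1), $x(0)\in S$. Throughout, $x$ is any point of $S$, $\mathbf u$ is any minimizer at $x$, $z_N:=(x_N^{\mathbf u},u_N)$ is its terminal pair, and $x^+:=f(x,u_0)$.

**Step 1: approximate descent is enough.** Let $\delta>0$ satisfy $\rho(\delta)\le M$. Suppose that, for all such $x$ and $\mathbf u$,
$$x^+\in\mathbb X_0\qquad\text{and}\qquad J^\star(x^+)\le J^\star(x)-c(x,u_0)+\delta. \tag{2}$$
If $c(x,u_0)\ge2\delta$, then $J^\star(x^+)\le J^\star(x)-\delta$. Otherwise, (1) and $c\ge0$ give $J^\star(x^+)\le V^\#(x)+\delta\le\rho(\delta)$. In both cases,
$$J^\star(x^+)\le\max\{J^\star(x)-\delta,\ \rho(\delta)\}.$$
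Hence $x^+\in S$. By induction and Lemma 1(i),
$$|\ell(z(k))|+\Delta(z(k))\le c(z(k))\le J^\star(x(k))\le\max\{M-k\delta,\ \rho(\delta)\}. \tag{3}$$

**Step 2: the warm start.** Define $c^+(y,v):=c(f(y,v),v)$. This function is continuous, nonnegative and zero on $\mathcal Z_s$. Shifting $\mathbf u$ gives
$$V(\mathbf u^+,x^+)=V(\mathbf u,x)-c(x,u_0)+c(z_N),\qquad\Psi_N(\mathbf u^+,x^+)=c^+(z_N). \tag{4}$$
Since $V(\mathbf u,x)+\gamma c(z_N)=J^\star(x)\le M$, with $c\ge0$ and $\gamma\ge1$, we also have
$$V(\mathbf u,x)\le M,\qquad c(z_N)\le\frac M\gamma,\qquad V(\mathbf u^+,x^+)\le J^\star(x)-c(x,u_0)\le M. \tag{5}$$

**Step 3: proof of (i).** Choose $\delta>0$ with $\rho(\delta)\le\min\{\epsilon,M\}$, and take $\eta$ from Assumption 5 for $(M,\delta)$. By Lemma 1(ii), there is $r>0$ such that $c\le r$ implies $c+c^+<\eta$. Let $\gamma\ge\bar\gamma:=\max\{1,M/r\}$.

By (4) and (5), both $\Psi_N(\mathbf u,x)$ and $\Psi_N(\mathbf u^+,x^+)$ are below $\eta$. Assumption 5(a), applied to $(x,\mathbf u)$, gives $x^+\in\mathbb X_0$. Assumption 5(b), applied to $(x^+,\mathbf u^+)$, then gives a sequence $\mathbf u^\dagger$ with no terminal cost, so that
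$$J^\star(x^+)\le V(\mathbf u^\dagger,x^+)\le V(\mathbf u^+,x^+)+\delta\le J^\star(x)-c(x,u_0)+\delta.$$
This is (2), and (3) proves (i) with $\bar k=\lceil M/\delta\rceil$.

**Step 4: proof of (ii).** Take $\eta$ from Assumption 5(a) for $(M,1)$, and let $\gamma\ge\gamma_0:=\max\{1,M/\eta\}$. Then $x^+\in\mathbb X_0$ by (5). Let $\lambda>0$ be a Lipschitz constant of $c$ on the compact set $(B_M\cup f(B_M\times\mathbb U))\times\mathbb U$. Since $z_N\in B_M\times\mathbb U$,
$$c^+(z_N)-c(z_N)\le\lambda\tau\Delta(z_N)\le\lambda\tau\,c(z_N).$$
Using $\mathbf u^+$ itself as a candidate, (4) gives
$$J^\star(x^+)\le J^\star(x)-c(x,u_0)+(1+\gamma\lambda\tau)\,c(z_N).$$
By (5), this is (2) with $\delta=M/\gamma+\lambda M\tau$, and (3) applies. The condition $\rho(\delta)\le M$ served only to keep $x^+$ in $S$. It is not needed when $M\ge\bar V$, because then $S=\mathbb X_0$. $\square$

### 4.1 Discussion on the sampling period

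Part (ii) has the same meaning as the corresponding claim in [3]: it concerns the guaranteed accuracy. To compare several sampled models, one needs values of $M$, $\gamma_0$ and $\lambda$, and an increasing bound on $\rho$, that are common to all of them. The same convention is tacit in [3]. It is a real restriction, since for fixed $N$ a shorter period leaves less time to reach $\mathcal Z_s$.

The term proportional to $\tau$ also explains why (b) is needed in part (i). The argument in [3] uses only the uncorrected warm start. In the notation of that paper, its descent error is $\kappa_6/\gamma+\kappa_5\tau$, where
$$\kappa_5=\frac{(L_\ell+\alpha L_\Delta)K_0}{\alpha-L_\psi}\ge L_\Delta K_0$$
and $K_0$ bounds a difference of running costs. Nothing in that argument makes $\kappa_5$ small as $\alpha$ and $\gamma$ grow. Step 3 removes the terminal cost before it is multiplied by $\gamma$, so no such term appears.

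## 5 Illustrative examples

In both examples, $\tau=1$, the data are locally Lipschitz, $\mathbb X_0$ is compact, and $\ell$ is nonnegative with compact sublevel sets and $\ell_s=0$. Assumptions 1 and 3 therefore hold. The printed Assumption 5 of [3] follows from Assumption 2, by Remark 1. In each example, convergence fails for **every** $\alpha>0$ and $\gamma>0$.

**Example 1 (property (a) cannot be omitted).** Let $N=1$, $\mathbb U=[0,1]$, $\ell=x^2$, $\mathbb X_0=\{0,2\}$ and
$$f(x,u)=\begin{cases}0,&x\le0,\\ x+x^2(1-x),&0\le x\le1,\\ 1+(x-1)(u-1),&x\ge1.\end{cases}$$
Then $\mathcal Z_s=\{0\}\times\mathbb U$ and $f(2,u)=u$. Assumptions 2 and 4 hold with $\mathbf u^\#=(0,0)$ and $K_s(r)=(2+\alpha)r$.

Property (b) holds at $x=0$ with $\mathbf u^\dagger=\mathbf u$. At $x=2$, the bound $\Psi_1\le\eta$ gives $u_0\le\sqrt\eta$. Replacing $u_0$ by $0$ then removes the terminal cost and raises $V$ by at most $\alpha\sqrt\eta$, so (b) holds there too.

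However,
$$J(\mathbf u,2)=4+\alpha(2-u_0)+\gamma u_0^2\big(1+\alpha(1-u_0)\big)$$
has derivative $-\alpha$ at $u_0=0$. Every minimizer thus has $u_0>0$, and $x(0)=2$ leads to $x(1)\in(0,1]$. From there the state is nondecreasing and converges to $1$, whatever the controls. Hence $\ell(z(k))\to1$.

**Example 2 (property (b) cannot be omitted).** This example exploits a discontinuity in the cost of exact steering, in the spirit of the nonrobustness examples of [6]. Let $N=2$, $\mathbb U=\{0,1,2\}$ and $x=(s,p)\in\mathbb R^2$. The linear map
$$Ax:=(p-4s)\,\big(\tfrac14,\,1\big)$$
satisfies $A^2=0$. Choose a smooth $f$ such that

- $f(x,u)=Ax$ if $u=0$ or $s\le1$;
- $f(x,1)=(0,p)$ and $f(x,2)=(13-s,\,p)$ if $s\ge6$.

Such an $f$ is obtained with a cutoff in $s$ and interpolation in $u$. Put
$$T:=\{0,6,7\}\times[0,1],\qquad\mathbb X_0:=T\cup AT,\qquad\ell(x,u):=d(x,\mathbb X_0).$$

Every control maps $T$ into $\mathbb X_0$. Points of $AT$ have $s\le1/4$, so every control maps them to $0$. Thus $\mathbb X_0$ is invariant and (a) holds. The origin is the only steady state in $\mathbb X_0$, so $\mathcal Z_s=\{0\}\times\mathbb U$. The sequence $\mathbf u^\#=(0,0,0)$ steers every point of the plane to the origin in two steps, at a cost bounded by a constant times $\|x\|$. This gives Assumptions 2 and 4.

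Start at $(s,p)$ with $s\in\{6,7\}$ and $p=\min\{1,4/\gamma\}$. Since $\ell=0$ on $\mathbb X_0$, the ratio $J/\alpha$ is the length of the first two steps plus $\gamma$ times the length of the third:

| Sequence | Successive states | $J/\alpha$ |
|---|---|---|
| any with $u_0=0$ | $Ax,\ 0,\ 0$ | $\ge4s\ge24$ |
| any with $u_0=1$ | $(0,p),\ (p/4,p),\ 0$ | $\ge6+\gamma p$ |
| $(2,1,0)$ | $(13-s,p),\ (0,p),\ (p/4,p)$ | $\le8+\gamma p/4$ |
| $(2,2,2)$ | $(13-s,p),\ (s,p),\ (13-s,p)$ | $=2+\gamma$ |

If $\gamma\ge4$, then $\gamma p=4$. The third row is at most $9$, while the first two are at least $10$. If $\gamma<4$, the fourth row is below $6$, while the first two are at least $6$.

In both cases, every minimizer begins with $u_0=2$. The closed loop therefore alternates between $(6,p)$ and $(7,p)$, with $\Delta(z(k))=1$ for all $k$. No choice of weights achieves an accuracy $\epsilon<1$ on all of $\mathbb X_0$.

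## 6 Conclusion

Practical convergence of the scheme of [3], for initial states of bounded steering cost, follows from one comparison between the optimal sequence and its corrected warm start. The comparison requires that a nearly exact plan keep the next state in the reachability set and admit a cheap exact correction. Both requirements appear in the text of [3] but not in its printed assumption, and the theorem fails if either is left out.
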